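# Ranking Probabilities as Convex Volumes: Approximate Inference over Repeated Insertion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning and prediction with a ranking model require the probability of a partially ordered set (poset) of observed comparisons. For the uniform model this probability is the volume of a convex polytope, so it can be approximated in polynomial time. We prove that the same holds, up to normalization, for every generalized Mallows model and every poset that agrees with the reference ranking. This gives a fully polynomial randomized approximation scheme and a posterior sampler, with no restriction on the shape of the poset or on the dispersions. The construction applies to all weakly monotone pairwise models. We then show that the hypotheses cannot be dropped. Over generalized Mallows models, a single comparison that contradicts the reference ranking makes approximation NP-hard. Over the Mallows model with $m$ items and dispersion $\phi$, arbitrary posets admit an approximation scheme when $1-\phi=O(m^{-3/2})$, and are NP-hard to approximate when $3/2$ is replaced by any smaller exponent.

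## Introduction

Observed preferences usually consist of pairwise comparisons, which together form a poset. The probability of this poset is the likelihood needed for learning, and the distribution conditioned on it is the posterior needed for prediction. Over the Mallows model (Mallows 1957) the probability is #P-hard to compute. The samplers used in practice have no polynomial-time guarantee of small relative error (Lu and Boutilier 2014; Ping, Stoyanovich, and Kimelfeld 2020).

Kenig et al. (2018) studied the problem over the Repeated Insertion Model (RIM). They observed that its difficulty depends on how the poset relates to the reference ranking, and gave an exact algorithm that is exponential in a parameter called the cover width. They also asked which algorithms for counting linear extensions carry over to Mallows. In that context they introduced *monotonic* posets, whose comparisons all agree with the reference ranking.

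The most general algorithm for counting linear extensions is approximate. The count is proportional to the volume of the order polytope (Stanley 1986), and convex volumes can be approximated in polynomial time (Dyer, Frieze, and Kannan 1991). A Mallows model puts a discontinuous density on this polytope, so the argument no longer applies. We give a change of variables that makes the density uniform, and prove that the image is convex whenever the poset is monotonic.

The closest earlier results concern Markov chains that swap adjacent items. Bhakta et al. (2013) proved rapid mixing for generalized Mallows models without evidence. Gheissari, Lee, and Vigoda (2025) cover monotonic evidence when all dispersions are bounded away from 1. This excludes the scaling $\phi=e^{-\alpha/m}$ used in applications (Vitelli et al. 2018). Leake, Lindberg, and Oveis Gharan (2025) and Greaves and Zhu (2026) bound the spectral gap under a condition on triples of items, the latter resolving a conjecture of Fill. The ordinary Mallows case of our Theorem 2 can also be deduced from their bounds. Their condition fails for generalized Mallows models with evidence (Example 2), and our proof does not analyze a chain on rankings.

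**Contributions.** (1) We express the weight of any monotonic poset, over any weakly monotone model, as the volume of a convex polytope. This yields polynomial-time approximation and sampling (Theorems 1 and 2). Over Mallows, the method also handles a class of posets with arbitrarily many contradictions (Theorem 3). (2) We prove that approximation is NP-hard over generalized Mallows models with one contradicting comparison, and over recursive inversion models with none (Theorem 4 and Corollary 1). (3) We locate the threshold for arbitrary posets over Mallows at $1-\phi=m^{-3/2+o(1)}$ (Theorem 5). The hard instances also give a negative answer to the question of Kenig et al. about series-parallel and polytree posets.

## Preliminaries

**Orders and rankings.** The items are $1,\dots,m$, and the reference ranking is $\boldsymbol\sigma=\langle1,\dots,m\rangle$. We write $a\succ_{\boldsymbol\tau}b$ if $a$ precedes $b$ in the ranking $\boldsymbol\tau=\langle\tau_1,\dots,\tau_m\rangle$. The rankings compatible with a poset $\succ$, that is, its linear extensions, form the set $rnk(\succ)$. A relation $a\succ b$ is a *cover relation* if no item lies between $a$ and $b$ in $\succ$. It is *contrary* if $a>b$. A poset is *monotonic* if none of its relations is contrary, and *anti-monotonic* if all are. The Kendall distance $d(\boldsymbol\tau,\boldsymbol\sigma)$ is the number of pairs that the two rankings order differently.

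**Ranking models.** A *pairwise model* has a parameter $\phi_{ac}>0$ for every pair $a<c$. It assigns the weights

$$\mathrm U(\boldsymbol\tau)=\prod_{a<c,\ c\succ_{\boldsymbol\tau}a}\phi_{ac},\qquad \mathrm U(\succ)=\sum_{\boldsymbol\tau\in rnk(\succ)}\mathrm U(\boldsymbol\tau).$$

The probability of $\succ$ is $\Pr(\succ)=\mathrm U(\succ)/Z$, where $Z$ is the weight of the empty poset.

The *generalized Mallows model* (Fligner and Verducci 1986) has $\phi_{ac}=\phi_c\in(0,1]$. It is the RIM that inserts items $1,\dots,m$ in turn, placing $c$ at position $j$ with probability proportional to $\phi_c^{\,c-j}$ (Doignon, Pekeč, and Regenwetter 2004). Hence $Z=\prod_c(1+\phi_c+\dots+\phi_c^{\,c-1})$. The *Mallows model* has $\phi_c=\phi$ for all $c$, and we put $\theta=\ln(1/\phi)$.

Following Bhakta et al. (2013), we call a pairwise model *weakly monotone* if

$$\phi_{1c}\le\phi_{2c}\le\dots\le\phi_{c-1,c}\le1\qquad\text{for every }c.\tag{1}$$

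This class contains all generalized Mallows models. It also contains the models in Fill's conjecture, which are monotone in both indices.

**Approximation.** Parameters are rational numbers written in binary. A fully polynomial randomized approximation scheme (*FPRAS*) returns, with probability at least $3/4$, an estimate of relative error at most $\varepsilon$. Its running time is polynomial in the input size and $1/\varepsilon$. If approximation within a factor of 2 is NP-hard, there is no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.

We use the following result (Dyer, Frieze, and Kannan 1991; Lovász and Vempala 2006; 2007).

**Fact 1.** *Let $K\subseteq\mathbb R^m$ be a convex body given by a membership oracle. Suppose that it contains a given ball of radius $r$ and lies in a given ball of radius $R$. In time polynomial in $m$, $\log(R/r)$ and $1/\varepsilon$, one can estimate its volume to relative error $\varepsilon$ with probability at least $3/4$, and sample within total variation distance $\varepsilon$ of the uniform distribution on $K$.*

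## Approximation Algorithm for Monotonic Posets

Throughout this section we fix a weakly monotone model. We represent a ranking by a vector $x\in[0,\infty)^m$ of positions, with smaller positions ranked first. The cone of a ranking and the order polytope of a poset are

$$C_{\boldsymbol\tau}=\{x:0\le x_{\tau_1}\le\dots\le x_{\tau_m}\},\qquad O(\succ)=\{x\in[0,1]^m:x_a\le x_b\text{ whenever }a\succ b\}.$$

The idea is to let each item $a$ measure its position on its own scale. On this scale, lengths shrink by the factor $\phi_{ac}$ beyond the position of each item $c>a$.

**Definition 1** (Insertion Polytope). *For $x\in[0,\infty)^m$ and $t\ge0$, let*

$$F_a(t)=\int_0^t\ \prod_{c>a,\ x_c<s}\phi_{ac}\ ds .$$

*Define $\Phi(x)=y$ by $y_a=F_a(x_a)$, and let $K(\succ)=\Phi(O(\succ))$.*

The main result of the paper is the following.

**Theorem 1.** *For every weakly monotone model and every monotonic poset $\succ$, the set $K(\succ)$ is a convex polytope of volume $\mathrm U(\succ)/m!$.*

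**Example 1.** Take the Mallows model with $m=3$ and $\phi<1$. The condition $x_1\le x_3$ is equivalent to $y_1\le F_1(x_3)$, which reads
$$y_1\le\min\{y_3,\ (1-\phi)y_2+\phi y_3\}.$$
So the relation $1\succ3$ defines an intersection of two half-spaces. The contrary relation $3\succ1$ defines a union of two half-spaces, which is not convex.

The first lemma accounts for the volume and the second for convexity.

**Lemma 1.** *The map $\Phi$ is a bijection of $[0,\infty)^m$. On each cone $C_{\boldsymbol\tau}$ it is linear, with determinant $\mathrm U(\boldsymbol\tau)$.*

*Proof.* The function $F_a$ is an increasing piecewise linear bijection of $[0,\infty)$ that depends only on $x_{a+1},\dots,x_m$. Every $y$ therefore has a unique preimage, found by computing $x_a=F_a^{-1}(y_a)$ for $a=m,\dots,1$.

On $C_{\boldsymbol\tau}$, each $y_a$ is a fixed linear combination of the gaps between consecutive positions. The matrix of $\Phi$ is triangular, and its $a$th diagonal entry is the product of $\phi_{ac}$ over all $c>a$ with $c\succ_{\boldsymbol\tau}a$. ∎

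Let $z_{ab}(y)=F_a(x_b)$, where $x=\Phi^{-1}(y)$. This is the position of $b$ on the scale of $a$. Note that $z_{aa}=y_a$ and $z_{mb}=x_b$.

**Lemma 2.** *On $[0,\infty)^m$, the function $z_{ab}$ is concave if $a\le b$ and convex if $a\ge b$.*

*Proof.* We first relate consecutive scales. Fix $a<m$, and put $\rho_{a+1}=\phi_{a,a+1}$ and $\rho_c=\phi_{ac}/\phi_{a+1,c}$ for $c>a+1$. By (1), each $\rho_c$ lies in $(0,1]$. For nonnegative $u$ and $\kappa=(\kappa_c)_{c>a}$, define

$$H_a(u,\kappa)=\int_0^u\ \prod_{c>a,\ \kappa_c<s}\rho_c\ ds .$$

Let $R$ be a random set that contains each $c>a$ independently with probability $1-\rho_c$. The integrand is the probability that $\kappa_c\ge s$ for all $c\in R$, so

$$H_a(u,\kappa)=\mathbb E\,\min\bigl(\{u\}\cup\{\kappa_c:c\in R\}\bigr).$$

Thus $H_a$ is jointly concave and nondecreasing in each argument. It is strictly increasing in $u$, since the integrand is positive.

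The integrand of $F_a$ is that of $F_{a+1}$ multiplied by $\prod_{c>a,\,x_c<s}\rho_c$. Changing variables by $F_{a+1}$ gives, for every item $b$,

$$z_{ab}=H_a\bigl(z_{a+1,b},\,\kappa(y)\bigr),\qquad\text{where }\kappa(y)=\bigl(z_{a+1,c}(y)\bigr)_{c>a}.\tag{2}$$

We prove concavity by downward induction on $a$. The function $z_{aa}$ is linear. For $b>a$, all arguments of $H_a$ in (2) are concave by the induction hypothesis, so $z_{ab}$ is concave.

We prove convexity by upward induction on $a$, starting from the linear function $z_{bb}$. Suppose that $z_{ab}$ is convex. By (2), for $u\ge0$,

$$z_{a+1,b}(y)\le u\iff z_{ab}(y)\le H_a(u,\kappa(y)).$$

The coordinates of $\kappa(y)$ are concave, so $H_a(u,\kappa(y))$ is concave in $(y,u)$. The right-hand condition therefore defines a convex set of pairs $(y,u)$. This set is the epigraph of $z_{a+1,b}$. ∎

*Proof of Theorem 1.* Since $F_b$ is increasing, $x_a\le x_b$ is equivalent to $z_{ba}\le y_b$. Hence

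$$K(\succ)=\{y\ge0:\ z_{ma}(y)\le1\text{ for all }a,\quad z_{ba}(y)\le y_b\text{ whenever }a\succ b\}.$$

In a monotonic poset, $a\succ b$ implies $a<b$. So every constraint is convex by Lemma 2.

The order polytope is the union of the simplices $C_{\boldsymbol\tau}\cap[0,1]^m$ over $\boldsymbol\tau\in rnk(\succ)$, each of volume $1/m!$. By Lemma 1 their images are simplices with disjoint interiors and volumes $\mathrm U(\boldsymbol\tau)/m!$. Finally, a convex union of finitely many simplices is a polytope. ∎

**Theorem 2.** *There is an FPRAS for the probability of a monotonic poset over a weakly monotone model, with the parameters given as input. One can also sample within total variation distance $\varepsilon$ of the posterior, in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* We verify the hypotheses of Fact 1. By (1), $K(\succ)\subseteq[0,1]^m$. The map $\Phi$ is the identity on $C_{\boldsymbol\sigma}$, and $\boldsymbol\sigma\in rnk(\succ)$. So $K(\succ)$ contains the ball of radius $1/(2m+2)$ around $(1,\dots,m)/(m+1)$.

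To test membership of $y$, compute $x=\Phi^{-1}(y)$ as in Lemma 1 and check that $x\in O(\succ)$. Keeping the computed positions sorted, this takes $O(m^2)$ arithmetic operations. The numbers have polynomial length, because $x$ solves a linear system whose entries have polynomial length.

We can therefore approximate $\mathrm U(\succ)$, and also $Z$ by taking the empty poset. To sample, draw $y$ from $K(\succ)$ and sort the coordinates of $\Phi^{-1}(y)$. By Lemma 1, a uniform $y$ yields $\boldsymbol\tau$ with probability $\mathrm U(\boldsymbol\tau)/\mathrm U(\succ)$. ∎

The two radii in this proof do not depend on the parameters or on the poset. Neither does the resulting bound on the number of membership tests.

**Example 2.** Let $p_{ab}$ be the probability that an adjacent pair is put in the order $a,b$. The bound of Greaves and Zhu (2026) is positive for all $m$ when $p_{ab}p_{bc}p_{ca}+p_{cb}p_{ba}p_{ac}\le1/4$ for all triples. Take a generalized Mallows model with $\phi_2<\phi_3=1$ and the evidence $2\succ3$. For the first three items the expression equals $1/(2+2\phi_2)>1/4$, while Theorem 2 applies.

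### An Extension over Mallows

Over the Mallows model we can absorb some contrary relations by changing the reference ranking. The *contradicted part* of a poset is the smallest set $C$ that contains $b$ for every contrary cover relation $a\succ b$, and contains $c'$ whenever $c\in C$ and $c\succ c'$. It is empty exactly when the poset is monotonic.

**Theorem 3.** *Over the Mallows model, $\Pr(\succ)$ can be approximated to relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size, $1/\varepsilon$, and the number of linear extensions of the contradicted part.*

*Proof.* By summing over these linear extensions, we may assume that $C$ is a chain $c_1\succ\dots\succ c_k$. Let $\boldsymbol\sigma'$ list the items outside $C$ in their reference order, followed by $c_1,\dots,c_k$. Then $\succ$ is monotonic with respect to $\boldsymbol\sigma'$.

For $a$ preceding $b$ in $\boldsymbol\sigma'$, put $\phi'_{ab}=\phi$ if $b\notin C$. If $b\in C$, put $\phi'_{ab}=\phi^2$ when $a\notin C$ and $a<b$, and $\phi'_{ab}=1$ otherwise. This model is weakly monotone with respect to $\boldsymbol\sigma'$. Let $\mathrm U'$ and $\Phi'$ be its weight and its map. Let $\nu(\boldsymbol\tau)$ count the pairs $c\in C$, $a\notin C$ with $c\succ_{\boldsymbol\tau}a$. Comparing the two models pair by pair gives

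$$\mathrm U(\boldsymbol\tau)=\phi^{\,d(\boldsymbol\sigma',\boldsymbol\sigma)-\nu(\boldsymbol\tau)}\,\mathrm U'(\boldsymbol\tau)\qquad\text{for }\boldsymbol\tau\in rnk(\succ).$$

In the order polytope, replace the constraints $x_i\le1$ by $g(x)\le1$, where

$$g(x)=\phi^k\max_i x_i+(1-\phi)\sum_{j=1}^k\phi^{\,j-1}x_{c_j}.$$

Let $K'$ be the image of the resulting set under $\Phi'$. Each $x_i$ is convex in $y$ by Lemma 2, so $K'$ is convex.

On $C_{\boldsymbol\tau}$, the coefficient in $g$ of the gap just before an item is $\phi^j$, where $j$ is the number of members of $C$ that precede the item. These exponents sum to $\binom k2+\nu(\boldsymbol\tau)$. So the part of $C_{\boldsymbol\tau}$ with $g\le1$ has volume $\phi^{-\binom k2-\nu(\boldsymbol\tau)}/m!$, and

$$\mathrm U(\succ)=m!\ \phi^{\,d(\boldsymbol\sigma',\boldsymbol\sigma)+\binom k2}\operatorname{vol}K'.$$

The body $K'$ contains $C_{\boldsymbol\sigma'}\cap[0,1]^m$ and lies in $[0,\phi^{-k}]^m$, so Fact 1 applies. ∎

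## Limits of Approximate Inference

In the reductions below the source instance is assumed to be sufficiently large. The constant $Z$ is known, so it suffices to consider $\mathrm U(\succ)$.

### A Single Contrary Comparison

Theorem 3 has no analogue for generalized Mallows models, even in the smallest case.

**Theorem 4.** *Over generalized Mallows models, it is NP-hard to approximate $\Pr(\succ)$ within a factor of 2, even if $\succ$ has exactly one contrary cover relation and the dispersions take two values.*

*Proof.* We reduce from the problem of finding a $k$-clique, $k\ge2$. Number the vertices and then the edges of the graph by $1,\dots,n$. Call $S\subseteq\{1,\dots,n\}$ *closed* if it contains the endpoints of each of its edges. Let $k^*=k+\binom k2$, which we may assume is at most $n$. Let $\eta_c=1/(4n)$ for edges and $\eta_c=0$ for vertices, and put

$$\mathrm{val}(S)=-\tfrac12(|S|-k^*)^2+\sum_{c\in S}\eta_c .$$

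If $|S|\ne k^*$, then $\mathrm{val}(S)\le-1/4$. A closed set of size $k^*$ with at least $\binom k2$ edges is a $k$-clique. So the maximum of $\mathrm{val}$ over closed sets is $\binom k2/(4n)$ if there is a $k$-clique, and is smaller by at least $1/(4n)$ otherwise.

*Construction.* Let $\phi=1-n^{-5}$, $\theta=\ln(1/\phi)$ and $s=n^9$. Choose integers $N$ and $s_1,\dots,s_n$ such that $\theta N=s\ln2+O(1)$ and

$$s_c\ln2=\theta N+\frac{s\theta}2\Bigl(k^*-\tfrac12+\eta_c-(n-c)\Bigr)+O(1).\tag{3}$$

Then $s_c=s+O(s\theta n)$. Gadget $c$ consists of a *head* $h_c$ followed by $s_c$ *tail* items. Let $T$ be the total number of gadget items, and let $M=T(N+T)$.

The reference ranking lists a block $A$ of $N$ items, then gadgets $1,\dots,n$, and then two blocks $B$ and $B'$ of $M$ items each. Heads have dispersion $\phi$, and all other items have dispersion 1. The poset is generated by the following relations.

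- One chain runs through $B$, $A$ and $B'$ in this order, following the reference ranking within each block.
- Each head is preferred to its tail items.
- $h_v\succ h_e$ whenever $v$ is an endpoint of $e$.

The only contrary cover relation joins the last item of $B$ to the first item of $A$.

*Summing out the chain.* Fix a compatible ranking $\pi$ of the gadget items, and let $w(\pi)$ be the weight of its inverted pairs. Suppose that its first $l$ items precede $A$, the next $j$ fall inside $A$, and the last $r$ follow $A$. Let $S$ index the heads among the first $l$ items. There are

$$\binom{M+l}l\binom{N-2+j}j\binom{M+r}r$$

such full rankings. Each has weight at most $w(\pi)\phi^{N|S|}$, with equality if $j=0$.

Keeping only $j=0$ gives $\mathrm U(\succ)\ge M^TJ$, where

$$J=\sum_{\pi,\,l}\frac{w(\pi)\,\phi^{N|S|}}{l!\,(T-l)!}.$$

The three binomial coefficients are at most $(M+T)^l/l!$, $(N+T)^j/j!$ and $(M+T)^r/r!$. Summing over $j+r=T-l$ gives $\mathrm U(\succ)\le(M+N+2T)^TJ\le e^2M^TJ$.

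*Integrating out the tails.* The factor $1/(l!(T-l)!)$ is the volume of the points of $[0,2]^T$ that induce $\pi$ and have exactly $l$ coordinates below 1. So $J$ is an integral over positions of gadget items. Pairs of heads contribute a factor between $\phi^{n^2}$ and 1. Given the head positions $x_1,\dots,x_n$, the tail items can be integrated separately. Therefore, up to a constant factor,

$$J=\int\phi^{N|S(x)|}e^{G(x)}\,dx,\qquad G=\sum_c s_c\ln I_c,\qquad I_c(x)=\int_{x_c}^2\phi^{\,|\{c'>c\,:\,x_{c'}<t\}|}\,dt .$$

The outer integral is over $x\in[0,2)^n$ with $x_v\le x_e$ for every endpoint $v$ of an edge $e$. The set $S(x)=\{c:x_c<1\}$ is closed.

We claim that $G$ is nonincreasing in each coordinate. Since $G$ is continuous, it suffices to differentiate where the coordinates are distinct. The integrand of $I_c$ is nonincreasing, so $\partial_c\ln I_c\le-1/(2-x_c)$. For $b\ne c$, the derivative $\partial_c\ln I_b$ vanishes unless $b<c$ and $x_b<x_c$, and then it is at most $(1-\phi)\phi^{-n}/(2-x_c)$. The claim follows from $(1-\phi)\phi^{-n}\sum_bs_b<s_c$.

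Let $x^S$ have coordinates 0 on $S$ and 1 elsewhere. By the claim, $G(x)\le G(x^{S(x)})$. Conversely, for closed $S$, consider the points $x=x^S+\xi$ with $0\le\xi_1\le\dots\le\xi_n\le1/(sn)$. They lie in the domain, have $S(x)=S$, and fill a volume of $(sn)^{-n}/n!$. They satisfy $G(x)\ge G(x^S)-O(1)$, because $I_c(x)\ge I_c(x^S)-\xi_c$ and $I_c(x^S)\ge1/2$. Hence

$$\ln J=\max_{S\text{ closed}}\bigl(G(x^S)-\theta N|S|\bigr)+O(n\log n).$$

*Evaluating the maximum.* Let $k_c=|\{c'>c:c'\notin S\}|$. Then $I_c(x^S)$ equals $\phi^{n-c}(1+e^{\theta k_c})$ for $c\in S$, and $\phi^{n-c}$ otherwise. Moreover,

$$s_c\ln(1+e^{\theta k_c})=s_c\ln2+\frac{s\theta k_c}2+O(s\theta^2n^2),\qquad\sum_{c\in S}k_c=\sum_{c\in S}(n-c)-\binom{|S|}2 .$$

Substituting (3), and using $s\theta^2n^3=O(n^2)$, we obtain

$$\ln\mathrm U(\succ)=T\ln M-\theta\sum_cs_c(n-c)+\frac{s\theta}2\Bigl(\frac{(k^*)^2}2+\max_{S\text{ closed}}\mathrm{val}(S)\Bigr)+O(n^2).$$

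A gap of $1/(4n)$ in the maximum changes the right side by $\Theta(n^3)$. So an approximation within a factor of 2 decides whether there is a $k$-clique. ∎

Kenig et al. (2018) proposed extending inference to the *recursive inversion models* of Meek and Meila (2014). These are the pairwise models in which the items, in reference order, are the leaves of a binary tree, and $\phi_{ac}$ depends only on the lowest common ancestor of $a$ and $c$.

**Corollary 1.** *Over recursive inversion models with all $\phi_{ac}\le1$, it is NP-hard to approximate the probability of a monotonic poset within a factor of 2.*

*Proof.* A generalized Mallows model is the recursive inversion model whose tree attaches one item at a time. In the instance above, every pair involving an item of $B$ has parameter 1. Move $B$ to the front of the reference ranking, as the left subtree of a new root. Give parameter 1 to the root and to all nodes of this subtree. The distribution is unchanged, and the poset is now monotonic. ∎

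In particular, condition (1) in Theorem 2 cannot be weakened to $\phi_{ac}\le1$.

### Arbitrary Posets over Mallows

At $\phi=1$ every poset admits an FPRAS. The next theorem determines how far from the uniform model this remains true.

**Theorem 5.** *Consider the Mallows model with $\theta=\ln(1/\phi)$.*

1. *If $\theta=O(m^{-3/2}\sqrt{\log m})$, there is an FPRAS for the probability of an arbitrary poset.*
2. *Fix $0\le\gamma<3/2$ and a sequence $\phi=\phi(m)$, computable in time polynomial in $m$, with $\theta=\Theta(m^{-\gamma})$. It is NP-hard to approximate $\Pr(\succ)$ within a factor of 2, even if $\succ$ is an anti-monotonic disjoint union of chains.*

Both parts use a concentration bound. We derive it by the standard argument from contraction of a Markov chain.

**Lemma 3.** *Let $\boldsymbol\tau$ be a uniform linear extension of any poset on $m$ items, and let $D=d(\boldsymbol\tau,\boldsymbol r)$ for a fixed ranking $\boldsymbol r$. Then $\ln\mathbb E\,e^{\beta(D-\mathbb ED)}\le\beta^2m^3/3$ for all real $\beta$.*

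*Proof.* Let $Q=(m^3-m)/6$. Consider the chain $P$ that picks a position $p$ with probability $p(m-p)/Q$, and then, with probability $1/2$, swaps positions $p$ and $p+1$ if the poset permits. Give the linear extensions the shortest-path metric in which exchanging positions $i<j$ costs $j-i$. Bubley and Dyer (1999) couple one step of $P$ so that expected distances contract by the factor $1-1/Q$.

Thus, if $g$ is $L$-Lipschitz, then $Pg$ is $(1-1/Q)L$-Lipschitz. One step changes $g$ by at most $L$, so Hoeffding's lemma gives $Pe^{\beta g}\le\exp(\beta Pg+\beta^2L^2/2)$. The function $D$ is 2-Lipschitz. Iterating and passing to the uniform stationary distribution gives the bound $2\beta^2\sum_{j\ge0}(1-1/Q)^{2j}\le2\beta^2Q$. ∎

*Proof of Theorem 5(1).* With $\boldsymbol r=\boldsymbol\sigma$ we have $\mathrm U(\succ)=|rnk(\succ)|\cdot\mathbb E\,e^{-\theta D}$. By Lemma 3 and Jensen's inequality,

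$$\mathbb E\,e^{-2\theta D}\big/\bigl(\mathbb E\,e^{-\theta D}\bigr)^2\le e^{4\theta^2m^3/3}=m^{O(1)}.$$

So $m^{O(1)}/\varepsilon^2$ nearly uniform linear extensions suffice to estimate the expectation. Fact 1, applied to $O(\succ)$, supplies these samples and an estimate of $|rnk(\succ)|$. ∎

*Proof of Theorem 5(2) for $\gamma>0$.* We reduce from maximum cut in cubic graphs, which is NP-hard (Berman and Karpinski 1999). Let the graph have $N$ vertices and $\ell=3N/2$ edges. Let $W$ be the set of vectors $(\mathrm{outdeg}(v)-\mathrm{indeg}(v))_v$ of its orientations, and put

$$f(z)=\sum_{\text{edges }uv}|z_u-z_v|=\max_{w\in W}\langle w,z\rangle,\qquad\rho=\max_{w\in W}\|w\|^2 .$$

We first show that $\rho$ determines the maximum cut. An orientation with $j$ sources and sinks has $\|w\|^2=N+8j$. The largest possible $j$ is the order of a largest induced bipartite subgraph. In a cubic graph, bipartiteness requires as many vertex deletions as edge deletions (Choi, Nakajima, and Rim 1989). Indeed, one may delete an endpoint in place of an edge, and a deleted vertex can be put back at the cost of at most one uncut edge. Hence the largest $j$ is $N-(\ell-\mathrm{maxcut})$, and $\rho=8\,\mathrm{maxcut}-3N$.

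*Construction.* Take $m=N^c$, with the constant $c$ large enough that $\theta\le N^{-150}$. Let $n_0=(\ell N^2/\theta)^{2/3}$. Choose an integer $B=\Theta(n_0^{2/3})$ and a multiple $n$ of $2\ell B$ in $[n_0,2n_0]$. With $\beta=\theta n/\ell$ we then have

$$n\ge N^{100},\qquad n\beta^2=\Theta(N^4).$$

The poset has a chain $(v,1)\succ\dots\succ(v,n)$ for each vertex $v$. Since $\gamma<3/2$, we have $Nn=O(N^3m^{2\gamma/3})\le m$ for large $c$. The remaining items are unconstrained and come last in $\boldsymbol\sigma$. They are inserted last and do not affect the probability, so we ignore them.

We define a linear extension $\boldsymbol r$ as a sequence of *blocks*, each containing the next $B$ items of every chain. The blocks are grouped into *rounds*, and each round has two consecutive blocks for each edge. A block for the edge $uv$, where $u<v$, consists of $N-1$ segments. One segment alternates between the items of $u$ and $v$, starting with $u$. Each other chain forms a segment by itself. The two blocks of an edge list their segments in opposite orders.

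Let $\boldsymbol\sigma$ be the reverse of $\boldsymbol r$, so that the poset is anti-monotonic. With $D$ as in Lemma 3,

$$\mathrm U(\succ)=\phi^{\binom{Nn}2}\,\frac{(Nn)!}{(n!)^N}\ \mathbb E\,e^{\theta D}.$$

Put $D_0=\frac{nB}2\bigl(\binom N2-1\bigr)$. We will prove that

$$\ln\mathbb E\,e^{\theta(D-D_0)}=\frac{n\beta^2\rho}{24}+O(N^3).\tag{4}$$

Since $n\beta^2=\Theta(N^4)$, an approximation within a factor of 2 then determines the integer $\rho$.

*The distance as an integral.* Generate $\boldsymbol\tau$ from independent uniform variables $X_{vj}\in[0,1]$, placing $(v,i)$ at the $i$th smallest of $X_{v1},\dots,X_{vn}$. Call this position $x_{vi}$, and let

$$\alpha_v(t)=|\{j:X_{vj}\le t\}|-nt,\qquad Y=\int_0^1f(\alpha(t))\,dt .$$

Call the outcome *good* if, for all $v,t,t'$,

$$|\alpha_v(t)|\le n^{0.55},\qquad\text{and}\qquad|\alpha_v(t)-\alpha_v(t')|\le n^{0.4}\ \text{ whenever }|t-t'|\le n^{-0.3}.$$

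Bernstein's inequality and a union bound over intervals with endpoints in $\frac1n\mathbb Z$ show that the outcome is bad with probability $\exp(-\Omega(n^{0.1}))$.

Let $r_{uv}(i)$ be the number of items of chain $v$ that precede $(u,i)$ in $\boldsymbol r$. In any linear extension, the items of $v$ that precede $(u,i)$ form a prefix of that chain. Therefore

$$D=\sum_{u<v}\sum_{i=1}^n\bigl|\,i+\alpha_v(x_{ui})-\alpha_u(x_{ui})-r_{uv}(i)\bigr| .$$

Consider a good outcome and a round whose indices $i$ start just after $nt_0$. For these indices, $|x_{ui}-t_0|\le(2\ell B+n^{0.55})/n\le n^{-0.3}$. So we may replace $\alpha_v(x_{ui})-\alpha_u(x_{ui})$ by $h=\alpha_v(t_0)-\alpha_u(t_0)$, with error $O(n^{0.4})$ per term.

In the two blocks of the edge $uv$ we have $r_{uv}(i)=i-1$, so the pair $u,v$ contributes $2B|h+1|$. In the two blocks of any other edge it contributes

$$\sum_{j=1}^B\bigl(|j+h|+|j+h-B|\bigr)=B^2+O(n^{1.1}).$$

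Up to these errors, the round contributes its share of $D_0$ plus $2Bf(\alpha(t_0))$. It corresponds to a $t$-interval of length $2\ell B/n$, on which $f(\alpha(t))$ varies by $O(\ell n^{0.4})$. Summing over rounds gives $D=D_0+(n/\ell)Y+O(N^2n^{1.44})$. Since $\theta=O(N^3n^{-3/2})$, good outcomes satisfy

$$\theta(D-D_0)=\beta Y+O(1).\tag{5}$$

*The exponential moment of $Y$.* For a step function $w:[0,1]\to W$ with rational breakpoints, define

$$g_w(x)=\sum_v\int_0^1w_v(t)\bigl(\mathbb 1[x_v\le t]-t\bigr)\,dt .$$

With $X_j=(X_{vj})_v$, we have $Y=\sup_w\sum_{j=1}^ng_w(X_j)$. Each $g_w(X_j)$ has mean zero and absolute value at most $b=3N$. For independent uniform $\xi,\xi'\in[0,1]$,

$$\operatorname{Var}g_w(X_j)=\tfrac12\,\mathbb E\Bigl\|\int_\xi^{\xi'}w(t)\,dt\Bigr\|^2\le\frac\rho{12}.$$

Equality holds when $w$ is constant with $\|w\|^2=\rho$. Using this $w$ alone, a Taylor expansion gives

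$$\ln\mathbb E\,e^{\beta Y}\ge n\beta^2\rho/24-O(n\beta^3b^3)=n\beta^2\rho/24-o(1).$$

For the upper bound we use Bousquet's inequality (Boucheron, Lugosi, and Massart 2013, Theorem 12.5). For a countable supremum $Y$ of sums of $n$ i.i.d. centered terms, bounded by $b$ and of variance at most $\rho/12$, it states that

$$\ln\mathbb E\,e^{\beta(Y-\mathbb EY)}\le\Bigl(\frac{n\rho}{12}+2b\,\mathbb EY\Bigr)\frac{e^{\beta b}-1-\beta b}{b^2}.$$

Since $\operatorname{Var}(\alpha_u(t)-\alpha_v(t))\le n$, we have $\mathbb EY\le\ell\sqrt n$. So $\beta\,\mathbb EY=O(N^3)$, and the right side is $n\beta^2\rho/24+o(1)$. Thus

$$\ln\mathbb E\,e^{\beta Y}=n\beta^2\rho/24+O(N^3).\tag{6}$$

*Bad outcomes.* The same argument with $2\beta$ gives $\mathbb E\,e^{2\beta Y}\le\exp(O(N^5))$. From (5) and $D\le(Nn)^2$ we get $\theta(\mathbb ED-D_0)\le O(N^3)$. Lemma 3 then gives

$$\mathbb E\,e^{2\theta(D-D_0)}\le\exp\bigl(O(N^3+\theta^2N^3n^3)\bigr)=\exp(O(N^9)).$$

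Bad outcomes have probability $\exp(-\Omega(N^{10}))$. By the Cauchy–Schwarz inequality they contribute $o(1)$ to both $\mathbb E\,e^{\theta(D-D_0)}$ and $\mathbb E\,e^{\beta Y}$. The latter is at least 1, so (4) follows from (5) and (6). ∎

For constant $\theta$, the nearest linear extension dominates. Brandenburg, Gleißner, and Hofmeier (2013) proved that finding it is NP-hard, and we follow their use of crossing minimization.

*Proof of Theorem 5(2) for $\gamma=0$.* Given a partition of $\{1,\dots,p\}$, it is NP-hard to order its parts so as to minimize the number of pairs $x>y$ in which the part of $x$ precedes that of $y$. This is one-sided crossing minimization for star forests (Muñoz, Unger, and Vrťo 2002). Let $\mathrm{OPT}$ be the minimum. Replace each element by $p^2$ consecutive items, so that $m=p^3$, and make the items of each part a decreasing chain.

Some nearest linear extension keeps every chain contiguous. To see this, take one with the fewest maximal runs of items from a single chain. Suppose that successive runs $R_1,R_2$ of one chain are separated by a segment $V$. Let $\Delta(x)=|\{v\in V:v>x\}|-|\{v\in V:v<x\}|$. Moving $R_1$ behind $V$ reduces the number of runs, so it must increase the distance, which means $\sum_{x\in R_1}\Delta(x)>0$. The function $\Delta$ is nonincreasing, and the items of $R_2$ are smaller than those of $R_1$. So $\Delta>0$ on $R_2$, and moving $R_2$ ahead of $V$ decreases the distance, a contradiction.

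The minimum distance is therefore $d_0+p^4\,\mathrm{OPT}$, where $d_0$ counts the pairs within chains. Hence

$$\ln\mathrm U(\succ)=-\theta(d_0+p^4\,\mathrm{OPT})+O(p^3\log p),$$

which determines $\mathrm{OPT}$. ∎

A disjoint union of chains is series-parallel. Adding an item that is preferred to all others makes its cover graph a tree, and multiplies the weight by a known factor. So neither series-parallel nor polytree posets admit efficient inference over Mallows, even approximately, unless $\mathrm{NP}=\mathrm{RP}$. The same instances show that Theorem 2 cannot be made exact on these classes.

**Corollary 2.** *With $\phi$ given as input, computing $\Pr(\succ)$ exactly over Mallows is NP-hard for monotonic series-parallel posets whose cover graph is a tree.*

*Proof.* In the last construction, reverse the reference ranking, and prepend an item that is preferred to all others. Then $\mathrm U(\succ)$ is a polynomial in $\phi$ of degree $\binom m2-d_0-p^4\,\mathrm{OPT}$. It can be interpolated from $\binom m2+1$ rational values of $\phi$ in $(0,1]$. ∎

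Unless $\mathrm P=\mathrm{NP}$, the polynomial-time algorithm of Kenig et al. (2018) for monotonic polytrees therefore needs a stronger hypothesis. Its derivation assumes that deleting a cover relation leaves two components, one entirely before the other in $\boldsymbol\sigma$. Monotonicity does not imply this, as deleting $1\succ2$ from $\{1\succ2,\ 1\succ3\}$ shows.

## Conclusions and Future Work

When evidence agrees with the reference ranking, inference over a generalized Mallows model is a convex volume problem, whatever the cover width or the dispersions. One contrary comparison can make it NP-hard. Over the Mallows model, arbitrary evidence is tractable only within $m^{-3/2+o(1)}$ of the uniform dispersion.

Theorem 4 uses two different dispersions, and we leave open whether the ordinary Mallows model admits an FPRAS for every fixed number of contrary cover relations. We also do not know whether Theorem 2 extends to all RIMs whose insertion probabilities are nondecreasing and log-concave in the position. Finally, our algorithm relies on general-purpose volume estimation and has not been implemented. A sampler tailored to the insertion polytope may be considerably faster.
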